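\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Competing with analytic prediction rules\\ on very big signal spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the signal space in on-line square-loss regression has metric entropy of order $(1/\epsilon)^\gamma$, Vovk's regret bound against H\"older continuous prediction rules has the form $N/\log^cN$. This paper asks how much can be gained by passing to analytic rules when the signal space is a convex compact subset of a Banach space. No strategy competing with all continuous polynomials has regret exponent below $\gamma/(2\gamma+2)$, and on some signal spaces this exponent is attained against all analytic rules. For $\gamma<1$ the optimal exponents fill exactly the interval $[\gamma/(2\gamma+2),\gamma/2]$. For each $\gamma>1$ there is a signal space on which polynomials of one fixed degree still force regret $N/\log^cN$. The main result identifies the quantity that governs fast rates. The optimal exponent is below $1/2$ if and only if the Chang widths of the signal space have decay exponent $a>1/2$, and it then equals $1/(2a+1)$. Neither metric entropy nor Kolmogorov widths determine it.
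\end{abstract}

\section{Introduction}

The regret of an on-line predictor depends on the regularity of the prediction rules it competes with and on the size of the space on which they are defined. Vovk's survey \cite{vovk2006} contains two contrasting cases. For analytic rules on a finite-dimensional signal space the regret after $N$ rounds is a power of $\log N$ (\cite{vovk2006}, \S5). For H\"older rules of order $\beta$ on a signal space $\X$ whose metric entropy satisfies
\begin{equation}\label{eq:entropy}
  \HH_\epsilon(\X)\asymp(1/\epsilon)^\gamma,\qquad\epsilon\to0,
\end{equation}
such as a set of smooth images, the bound is $O(N/\log^{\beta/\gamma}N)$ (\cite{vovk2006}, \S7, Corollary~9). Vovk attributes this slow rate to the signal space.

In this paper we test that explanation by putting analytic rules on signal spaces satisfying \eqref{eq:entropy}. Analytic rules are dense among the continuous ones, so competing with them still gives universal prediction. Our lower bounds use only polynomials, so they also apply to any stronger notion of smoothness that admits polynomials. The signal space will always be a convex compact subset of a Banach space.

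There is a sharp transition at $\gamma=1$. For $\gamma<1$, analyticity always reduces the regret to $N^{\gamma/2+o(1)}$, which is less than $\sqrt N$. For $\gamma>1$, it may do no more than change the power of the logarithm. Metric entropy gives only these worst cases. For an individual signal space, an exponent below $1/2$ is determined by its Chang widths, which are the Kolmogorov widths of its linear images in Hilbert space.

The results have two limitations. They are mostly about the exponent of $N$ and ignore factors $N^{o(1)}$. Also, no claim is made about the computational efficiency of the strategies.

The main theorems are stated, and compared with earlier work, in \S\ref{sec:main}. The lower bound is proved in \S\ref{sec:lower} and the performance guarantees in \S\ref{sec:upper}. In \S\ref{sec:entropy} we return to metric entropy and give examples, including the exact exponent for Vovk's images. Some open questions are collected in \S\ref{sec:conclusion}.

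\section{Main results}\label{sec:main}

Let $V$ be a real Banach space with closed unit ball $U_V$, and let $\X\subseteq V$ be convex and compact. After a translation and a dilation we may assume $0\in\X\subseteq U_V$. The metric entropy $\HH_\epsilon(\X)$ is the logarithm of the least size of an $\epsilon$-net in $\X$. We write $\log$ for the binary and $\ln$ for the natural logarithm.

On each round $t=1,2,\ldots$, Predictor sees a signal $x_t\in\X$, chooses $\mu_t\in\R$, and then sees an observation $y_t\in[-1,1]$. Reality chooses the signals and observations with no further restrictions. The \emph{regret} to a prediction rule $F:\X\to\R$ is
\[
  R_N(F):=\sum_{t=1}^N(y_t-\mu_t)^2-\sum_{t=1}^N(y_t-F(x_t))^2 .
\]

\subsection*{Analytic rules}

Let $\PP_k$ be the Banach space of bounded $k$-linear forms on $V$, with the supremum norm over $U_V^k$; we set $\PP_0:=\R$. A form $T\in\PP_k$ defines the homogeneous polynomial $T[x]:=T(x,\ldots,x)$, and $R_N(T)$ denotes the regret to this polynomial.

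For $r>0$ and $F:\X\to\R$, let $\|F\|_r$ be the infimum of the numbers $c$ such that, for every $x\in\X$, there are $T_k\in\PP_k$ with $\|T_k\|\le cr^{-k}$ and
\begin{equation}\label{eq:series}
  F(x+z)=\sum_{k=0}^\infty T_k[z]
  \qquad\text{whenever } x+z\in\X,\ \|z\|<r .
\end{equation}
We call $F$ \emph{analytic} if $\|F\|_r<\infty$ for some $r>0$, and hence for all smaller $r$.

\begin{remark}
This is the real, infinite-dimensional counterpart of the classes $A^K_G$ in \cite{vovk2006}. By Cauchy's estimates and polarization, it covers every rule that extends holomorphically to a neighbourhood of $\X$ in the complexification of $V$. Continuous polynomials are analytic, so analytic rules are dense in $C(\X)$ by the Stone--Weierstrass theorem.
\end{remark}

The \emph{regret exponent} $\rho^*(\X)$ is the infimum of the $\rho>0$ for which some strategy guarantees, for every analytic $F$, that $R_N(F)\le N^\rho$ from some $N$ on. Predicting $0$ shows that $\rho^*(\X)\le1$. In our upper bounds the starting value of $N$ does not depend on the data. Our lower bounds hold even if it is allowed to.

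\subsection*{Widths}

By a \emph{contraction} we mean a linear operator $A:V\to\ell_2$ of norm at most $1$. For a bounded set $Z\subseteq V$ and $n\ge0$, the \emph{Kolmogorov width} and the \emph{Chang width} are
\[
  d_n(Z):=\inf_{\dim E\le n}\,\sup_{z\in Z}\dist(z,E),
  \qquad
  w_n(Z):=\sup_A d_n(AZ).
\]
Here $E$ ranges over linear subspaces, $A$ ranges over contractions, and $d_n(AZ)$ is computed in $\ell_2$. The $w_n$ are the version for sets of the Chang numbers of an operator \cite{pietsch}. Always $w_n(\X)\le d_n(\X)$, with equality if $V$ is a Hilbert space. Define the decay exponents
\begin{align*}
  a&:=\sup\{\alpha\ge0\mid w_n(\X)=O(n^{-\alpha})\},\\
  b&:=\sup\{\alpha\ge0\mid d_n(\X)=O(n^{-\alpha})\},
\end{align*}
so that $0\le b\le a\le\infty$. Finally, define the continuous decreasing function
\[
  \psi(\alpha):=
  \begin{cases}
    1-\alpha & \text{if } 0\le\alpha\le1/2,\\
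    1/(2\alpha+1) & \text{if } 1/2\le\alpha\le\infty.
  \end{cases}
\]

\begin{theorem}\label{thm:main}
For every convex compact subset $\X$ of a Banach space,
\[
  \psi(a)\le\rho^*(\X)\le\psi(b).
\]
Moreover, $\rho^*(\X)<1/2$ if and only if $a>1/2$, and in that case
\[
  \rho^*(\X)=\frac1{2a+1}.
\]
\end{theorem}

In particular, $\rho^*(\X)=\psi(a)$ for every convex compact subset of a Hilbert space. In general the threshold $1/2$ cannot be lowered: we will see signal spaces with $a$ arbitrarily close to $1/2$ and $\rho^*(\X)=1$.

The second theorem describes what follows from \eqref{eq:entropy} alone.

\begin{theorem}\label{thm:range}
Fix $\gamma>0$, and let $\X$ range over the convex compact subsets of Banach spaces that satisfy \eqref{eq:entropy}.
\begin{enumerate}
\item The smallest value of $\rho^*(\X)$ is $\gamma/(2\gamma+2)$.
\item If $\gamma<1$, the set of values of $\rho^*(\X)$ is $[\gamma/(2\gamma+2),\,\gamma/2]$.
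\item If $\gamma>1$, the largest value is $1$. More precisely, for each integer $k\ge\gamma/(\gamma-1)$ there is such an $\X$ with the following property. Against every strategy there are a data sequence and $T\in\PP_k$, $\|T\|\le1$, for which
\[
  R_N(T)\ge N/\log^{k/\gamma}(N+1),\qquad N=1,2,\ldots\,.
\]
\end{enumerate}
\end{theorem}

The lower bound in the last item is the rate of Vovk's Corollary~9, with the degree $k$ in place of the H\"older order $\beta$.

\subsection*{Comparison with known results}

For benchmark classes of entropy $(1/\epsilon)^p$, Rakhlin and Sridharan \cite{rs} improved Vovk's exponent $p/(p+1)$ to $\psi(1/p)$; see also \cite{gg}. Their theory expresses regret through the sequential entropy of the benchmark class, which then has to be found for each class. Theorem~\ref{thm:main} gives the exponent for a class of nonlinear rules in terms of the linear geometry of the signals.

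Infinite-dimensional signals have mostly been studied in statistics and approximation theory. There, finite smoothness is known to give only logarithmic rates \cite{meister,klm}, whereas holomorphy gives algebraic rates on infinite-dimensional cubes \cite{adm,rwz}; \cite{bfn} is a recent survey. Two lines of work are closest to ours. Hoang, Wang and Zech \cite{hwz} study minimax learning of holomorphic maps on weighted cubes in Hilbert space. Cohen and DeVore \cite{cd} bound the Kolmogorov widths of a holomorphic image by those of the original set, and Li and Zhang \cite{lz} make this bound nearly optimal.

The inequality $\rho^*(\X)\le\psi(b)$ is of the same kind as the last two results, and I include its short proof for completeness. The contributions of this paper are the lower bound for arbitrary convex compact sets, the matching upper bound in terms of Chang widths for $a>1/2$, and Theorem~\ref{thm:range}. Kolmogorov widths cannot give the exact exponent: \S\ref{sec:entropy} exhibits two isometric signal spaces with identical Kolmogorov widths and different regret exponents.

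\section{A lower bound using polynomials}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $0<\rho<\psi(a)$. There is a degree $k$ such that, for every strategy and every $c>0$, there are $T\in\PP_k$ with $\|T\|\le c$ and an infinite data sequence on which $R_N(T)>N^\rho$ for infinitely many $N$.
\end{theorem}

The idea is that $n$ well separated directions in $\X$ produce about $n^k$ independent polynomials of degree $k$. Adding them with random signs costs a factor of only $\sqrt n$ in norm, which has little effect on the exponent when $k$ is large.

In the next two lemmas $n\ge k\ge1$, $M:=\binom nk$, and $w:=w_{n-1}(\X)$ is assumed positive. The positive constants $C_k$ and $c_k$ depend only on $k$.

\begin{lemma}\label{lem:triangular}
There are $u_1,\ldots,u_M\in\X$ and forms $T_1,\ldots,T_M\in\PP_k$ of norm at most $1$ such that
\begin{equation}\label{eq:triangular}
  T_j[u_i]=0\quad(i<j),\qquad T_j[u_j]=\Bigl(\frac w{2k}\Bigr)^k,
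\end{equation}
and, for independent uniform signs $\xi_j$,
\begin{equation}\label{eq:random}
  \E\Bigl\|\sum_{j=1}^M\xi_jT_j\Bigr\|\le C_k\sqrt n .
\end{equation}
\end{lemma}

\begin{proof}
Take a contraction $A$ with $d_{n-1}(A\X)>w/2$. Choose $v_1,\ldots,v_n\in\X$ to maximize the volume of the parallelepiped spanned by the vectors $z_i:=Av_i$; this volume is positive. By maximality, each $z_i$ is a point of $A\X$ farthest from the span of the others, so its distance from that span exceeds $w/2$. Hence the dual basis $z_1^*,\ldots,z_n^*$ of $H:=\operatorname{span}(z_1,\ldots,z_n)$ satisfies $\|z_i^*\|\le2/w$. Composing $A$ with an orthogonal projection, we may assume that it maps into $H$.

For a set $S=\{i_1<\cdots<i_k\}\subseteq\{1,\ldots,n\}$ put
\[
  u_S:=\frac1k\sum_{i\in S}v_i,\qquad
  g_S:=(Au_S)^{\otimes k},\qquad
  g_S^*:=k^k\,z_{i_1}^*\otimes\cdots\otimes z_{i_k}^* .
\]
Convexity gives $u_S\in\X$. In the Euclidean space $H^{\otimes k}$, the product $\langle g_S^*,g_{S'}\rangle$ is $1$ if $S=S'$ and $0$ otherwise, and $\|g_S^*\|\le(2k/w)^k$. So each $g_S$ is at distance at least $(w/(2k))^k$ from the span of the others.

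Number the sets $S$ from $1$ to $M$, apply Gram--Schmidt orthonormalization, and shrink the resulting vectors if necessary. We obtain orthogonal $f_1,\ldots,f_M$ of norm at most $1$ with $\langle f_j,g_i\rangle=0$ for $i<j$ and $\langle f_j,g_j\rangle=(w/(2k))^k$. The forms
\[
  T_j(x^1,\ldots,x^k):=\langle f_j,Ax^1\otimes\cdots\otimes Ax^k\rangle
\]
have norm at most $1$ and satisfy \eqref{eq:triangular}.

The norm in \eqref{eq:random} is at most that of the form
\[
  B(h_1,\ldots,h_k):=\sum_j\xi_j\langle f_j,h_1\otimes\cdots\otimes h_k\rangle
\]
on $H$. For unit vectors $h_l$, the squares of the coefficients of the $\xi_j$ sum to at most $1$ by Bessel's inequality. Thus $B(h_1,\ldots,h_k)$ is subgaussian with parameter $1$. The unit sphere of $H$ has a $1/(2k)$-net of size at most $(4k+1)^n$. Replacing the arguments one at a time shows that $\|B\|$ is at most twice the maximum of $|B|$ over the $k$-tuples from this net. Therefore
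\[
  \E\|B\|\le2\sqrt{2\ln\bigl(2(4k+1)^{nk}\bigr)}\le C_k\sqrt n,
  \qquad C_k:=2\sqrt{2k\ln(8k+2)} .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:game}
Let $N\ge M$, and let $T_0\in\PP_k$ and $\eta>0$ satisfy $\|T_0\|+\eta\le1/2$. Against every strategy there are data for $N$ rounds and $T\in\PP_k$ with $\|T-T_0\|\le\eta$ such that
\begin{equation}\label{eq:game}
  R_N(T)\ge c_k\,\eta M\min\Bigl(1,\;w^k\sqrt{\tfrac{N}{nM}}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Put $L:=\lfloor N/M\rfloor\ge N/(2M)$. Let $\theta$ be the largest number satisfying
\[
  \theta\le\frac{\eta}{4C_k\sqrt n},
  \qquad
  \delta:=\theta\Bigl(\frac w{2k}\Bigr)^k\le\frac1{4\sqrt L}.
\]
Split the first $ML$ rounds into $M$ stages of length $L$. Take independent uniform signs $\zeta_{j,l}$ for $j\le M$ and $l\le L$. Let $\xi_j$ be the sign of $\sum_l\zeta_{j,l}$, with a tie resolved by $\zeta_{j,1}$. The $\xi_j$ are again independent uniform signs. Put $S_j:=\theta\sum_{1\le i\le j}\xi_iT_i$, and call stage $j$ \emph{active} if $\|S_i\|\le\eta/2$ for all $i<j$.

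In an active stage $j$, Reality repeats the signal $u_j$ and gives the observations $m_j+\zeta_{j,l}/2$, where
\[
  m_j:=(T_0+S_{j-1})[u_j]\in[-1/2,1/2].
\]
On all other rounds both the signal and the observation are $0$.

Let $J$ be the last active stage and $T:=T_0+S_J$. Then $\|T-T_0\|\le\eta/2+\theta\le\eta$. Since $T[0]=0$, the rounds outside the active stages make a nonnegative contribution to $R_N(T)$.

For an active stage $j$, \eqref{eq:triangular} gives $T[u_j]=m_j+\xi_j\delta$. The loss of $T$ in this stage is therefore
\[
  L/4-\delta\Bigl|\sum_l\zeta_{j,l}\Bigr|+L\delta^2 .
\]
Given the earlier stages, Predictor's expected loss in this stage is at least $L/4$. By Khinchin's inequality, $\E|\sum_l\zeta_{j,l}|\ge\sqrt{L/2}$. So the conditional expected regret in an active stage is at least $\delta\sqrt{L/2}-L\delta^2\ge\delta\sqrt L/3$.

Doob's inequality for the submartingale $\|S_j\|$, together with \eqref{eq:random}, shows that some stage is inactive with probability at most $2\theta C_k\sqrt n/\eta\le1/2$. Hence $\E R_N(T)\ge M\delta\sqrt L/6$. Substituting the value of $\delta$, we see that some realization satisfies \eqref{eq:game}.
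\end{proof}

\begin{remark}
The estimate \eqref{eq:random} is of Kahane--Salem--Zygmund type \cite{kahane}, and random multilinear polynomials are used for entropy lower bounds in \cite{bk}. Repeating each signal and comparing with the majority sign is a standard device; cf.\ the lower bounds in \cite{rs}.
\end{remark}

\subsection*{Proof of Theorem \ref{thm:lower}}

Choose $\alpha>a$ and $k$ so that $\sigma:=\alpha+1/(2k)$ satisfies $\psi(\sigma)>\rho$. For infinitely many $n$ we have $w_{n-1}(\X)\ge n^{-\alpha}$. Since $n^k\le k^kM$, for these $n$
\[
  w^k/\sqrt n\ge n^{-k\sigma}\ge k^{-k\sigma}M^{-\sigma}.
\]
Take $N:=M$ if $\sigma\le1/2$ and $N:=\lceil M^{2\sigma+1}\rceil$ otherwise. In both cases the right-hand side of \eqref{eq:game} is at least $c'\eta N^{\psi(\sigma)}$, where $c'>0$ depends only on $k$ and $\sigma$. Thus this regret can be forced for arbitrarily large $N$.

We now construct the data together with nested closed balls in $\PP_k$. Start with no data and the ball of radius $\min(c,1/2)$ about $0$. Suppose that $N'$ rounds have been played and the current ball $B$ has radius $\eta$. These rounds contribute at least $-4N'$ to the regret to any element of $B$. Apply Lemma~\ref{lem:game} to the continuation of Predictor's strategy and to the concentric ball of radius $\eta/2$. For a suitable large $N$ we obtain $N$ further rounds and a form $T$ in the smaller ball such that
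\[
  R_{N'+N}(T)>(N'+N)^\rho .
\]
By continuity, this inequality holds throughout some closed ball about $T$ of positive radius at most $\eta/2$. Take it as the next ball. By completeness the balls have a common point, which is the required form. \qed

\section{Performance guarantees}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $r>0$, and suppose that
\[
  \text{(i)}\ \ \psi(a)<\rho<1/2
  \qquad\text{or}\qquad
  \text{(ii)}\ \ \max(1/2,1-b)<\rho<1 .
\]
There is a strategy with predictions in $[-1,1]$ such that, for all $N$ and all $F$ with $\|F\|_r<\infty$,
\[
  R_N(F)\le C\,(1+\|F\|_r^2)\,N^\rho ,
\]
where $C$ depends only on $V$, $\X$, $r$ and $\rho$.
\end{theorem}

\subsection*{Tools}

We use two known results on prediction. First, countably many strategies with positive weights $p_i$ summing to $1$ can be mixed so that the mixture predicts in $[-1,1]$ and its cumulative loss never exceeds that of the $i$th strategy by more than $8\ln(1/p_i)$ (\cite{vovk2006}, Lemma~1).

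Second, let $\Phi$ map the signals into a Euclidean space and let $\lambda>0$. The Vovk--Azoury--Warmuth forecaster \cite{vovk2001,aw} has regret at most
\begin{equation}\label{eq:AAR}
  \lambda\|\theta\|^2+\ln\det(I+G/\lambda),
  \qquad G:=\sum_t\Phi(x_t)\Phi(x_t)^\top,
\end{equation}
to every rule $\langle\theta,\Phi(\cdot)\rangle$, where the sum is over the rounds played. Clipping its predictions to $[-1,1]$ preserves this bound.

We also use the fact that $G\mapsto\tr f(G)$ is convex on symmetric matrices when $f$ is convex, and concave when $f$ is concave. One consequence is that a positive semidefinite matrix $G$ with diagonal blocks $G_i$ satisfies
\begin{equation}\label{eq:pinch}
  \tr G^q\le\sum_i\tr G_i^q,\qquad 0<q\le1 .
\end{equation}
Indeed, the block-diagonal part of $G$ is the average of the conjugates of $G$ by the block-diagonal matrices with blocks $\pm I$.

For a contraction $A$ and a finitely supported probability measure $\nu$ on $Z\subseteq V$, put
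\[
  \Gamma(A,\nu):=\int(Az)(Az)^\top\,\nu(dz),
\]
and let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues. The sum $\sum_{j>n}\lambda_j$ is the least mean squared distance of $Az$ from an $n$-dimensional subspace, so it is at most $w_n(Z)^2$. Taking $n:=\lfloor i/2\rfloor$ shows that
\begin{equation}\label{eq:eigen}
  w_n(Z)\le C(n+1)^{-\alpha}\ \text{ for all }n
  \quad\Longrightarrow\quad
  \lambda_i\le C^2(i/2)^{-2\alpha-1}\ \text{ for all }i .
\end{equation}

\subsection*{Choice of coordinates}

We need coordinates in which bounded multilinear forms have small coefficients and the signals have rapidly decaying covariance. The next lemma provides them in degree one. The lemma after it shows that the same coordinates work in all degrees.

\begin{lemma}\label{lem:basis}
Let $Z\subseteq V$ be finite, $0<\rho<1/2$, $q:=\rho/(1-\rho)$, and $\kappa>0$. Suppose that $\tr\Gamma(A,\nu)^\rho\le\kappa$ for all contractions $A$ and all probability measures $\nu$ on $Z$. Then $\operatorname{span}Z$ has a basis $e_1,\ldots,e_d$ such that, for all these $A$ and $\nu$,
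\[
  \sum_{i=1}^d\|Ae_i\|^2\le3\kappa,
  \qquad
  \tr\Bigl(\int\hat z\hat z^\top\,\nu(dz)\Bigr)^q\le3\kappa ,
\]
where $\hat z\in\R^d$ is the coordinate vector of $z$ in this basis.
\end{lemma}

\begin{proof}
Identify $\operatorname{span}Z$ with $\R^d$. Let $\mathcal Q$ be the closure of the set of matrices of the quadratic forms $z\mapsto\|Az\|^2$, where $A$ is a contraction. This set is compact. It is convex because $\sqrt s\,A\oplus\sqrt{1-s}\,A'$ is a contraction whenever $A$ and $A'$ are and $0\le s\le1$. Let $\mathcal D$ be the convex hull of $\{zz^\top\mid z\in Z\}$. For positive definite $\Sigma$ and $(Q,D)\in\mathcal Q\times\mathcal D$ define the continuous function
\[
  \Psi(\Sigma;Q,D):=\tr(Q\Sigma)+\tr\bigl(\Sigma^{-1/2}D\Sigma^{-1/2}\bigr)^q .
\]
It is concave in $(Q,D)$ since $0<q<1$. It is also convex in $\Sigma$. For invertible $D$ the second term equals $\tr(D^{-1/2}\Sigma D^{-1/2})^{-q}$, and $s\mapsto s^{-q}$ is convex; the case of singular $D$ follows by passing to the limit.

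Fix $(Q,D)$. For $s>0$ put
\[
  Q_s:=Q+sI,\qquad G_s:=Q_s^{1/2}DQ_s^{1/2},\qquad
  \Sigma:=Q_s^{-1/2}(G_s^\rho+sI)Q_s^{-1/2}.
\]
Then $\tr(Q\Sigma)\le\tr G_s^\rho+ds$. The matrix $\Sigma^{-1}D$ is similar to $(G_s^\rho+sI)^{-1}G_s$, so the second term of $\Psi$ is at most $\tr G_s^{(1-\rho)q}=\tr G_s^\rho$.

If $Q$ comes from $A$ and $D$ comes from $\nu$, then $Q^{1/2}DQ^{1/2}$ and $\Gamma(A,\nu)$ have the same nonzero eigenvalues. By continuity, $\tr(Q^{1/2}DQ^{1/2})^\rho\le\kappa$ on all of $\mathcal Q\times\mathcal D$. Letting $s\to0$ gives $\inf_\Sigma\Psi\le2\kappa$ for every $(Q,D)$.

By Sion's minimax theorem \cite{sion}, there is a single $\Sigma$ with $\Psi(\Sigma;Q,D)\le3\kappa$ for all $(Q,D)$. Let the $e_i$ be the columns of $\Sigma^{1/2}$, so that $\hat z=\Sigma^{-1/2}z$. The two quantities to be bounded are then the two nonnegative terms of $\Psi$.
\end{proof}

\begin{lemma}\label{lem:tensor}
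\begin{enumerate}
\item For $l=1,\ldots,k$, let $(e^l_i)_i$ be a finite family in $V$ with $\sum_i\|Ae^l_i\|^2\le B_l$ for all contractions $A$. Then every bounded $k$-linear map $T$ from $V^k$ to a Euclidean space satisfies
\[
  \sum_{i_1,\ldots,i_k}\|T(e^1_{i_1},\ldots,e^k_{i_k})\|^2\le B_1\cdots B_k\,\|T\|^2 .
\]
\item Let $0<q\le1$, and let $z\mapsto\hat z$ map a finite set $Z$ into $\R^d$. Put
\[
  G_k(\nu):=\int\hat z^{\otimes k}(\hat z^{\otimes k})^\top\,\nu(dz).
\]
If $\tr G_1(\nu)^q\le B$ for all probability measures $\nu$ on $Z$, then $\tr G_k(\nu)^q\le B^k$ for all such $\nu$ and all $k\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts are proved by induction on $k$, the case $k=0$ being trivial.

In the first part, fixing $v_2,\ldots,v_k$ turns $T$ into a linear operator of norm at most $\|T\|\|v_2\|\cdots\|v_k\|$. Hence the $(k-1)$-linear map
\[
  (v_2,\ldots,v_k)\mapsto\bigl(T(e^1_i,v_2,\ldots,v_k)\bigr)_i ,
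\]
whose values lie in a larger Euclidean space, has norm at most $\sqrt{B_1}\|T\|$. Apply the inductive hypothesis to it.

In the second part, let $f_i$ be an orthonormal eigenbasis of $G_{k-1}(\nu)$, with eigenvalues $m_i$. The diagonal block of $G_k(\nu)$ on the subspace $f_i\otimes\R^d$ is
\[
  \int\hat z\hat z^\top\,\langle f_i,\hat z^{\otimes(k-1)}\rangle^2\,\nu(dz).
\]
The measure $\langle f_i,\hat z^{\otimes(k-1)}\rangle^2\nu(dz)$ has mass $m_i$, so this block equals $m_iG_1(\nu_i)$ for some probability measure $\nu_i$. By \eqref{eq:pinch},
\[
  \tr G_k(\nu)^q\le B\sum_im_i^q=B\tr G_{k-1}(\nu)^q .\qedhere
\]
\end{proof}

\begin{remark}
These lemmas have classical relatives. Lemma~\ref{lem:basis} is akin to Pietsch's factorizations of operators with rapidly decaying Weyl numbers \cite{pietsch}, and the behaviour of $s$-numbers under tensor products is studied in \cite{koenig}. The first induction in Lemma~\ref{lem:tensor} is familiar from multiple summing operators \cite{bpv}. The second parallels the multiplicativity of entanglement-breaking channels \cite{king}.
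\end{remark}

\subsection*{Proof of Theorem \ref{thm:upper}}

It suffices to find, for each horizon $N$, a strategy whose regret is at most $C(1+\|F\|_r^2)N^\rho$ at all times up to $N$. We can then mix the strategies for $N=2^i$, $i\ge1$, with weights proportional to $i^{-2}$.

Below we choose $\epsilon\in(0,r/2]$ independently of $N$ and $F$. Partition $\X$ into finitely many cells, each within distance $\epsilon$ of a centre in $\X$, and run a separate strategy in each cell. The regrets add up, so it is enough to treat one cell. Subtracting its centre from the signals puts them in
\[
  Z_\epsilon:=(\X-\X)\cap\epsilon U_V .
\]
Both kinds of widths of $Z_\epsilon$ are at most twice those of $\X$.

Fix any $c>\|F\|_r$; the strategies will not depend on $c$. In the cell, $F$ is bounded by $c$ and is given by \eqref{eq:series} with $\|T_k\|\le cr^{-k}$. Discarding the terms with $k>K:=\lceil\log N\rceil$ changes it by at most $c/N$. More generally, changing $F$ by at most $3cN^{\rho-1}$ changes its loss over at most $N$ rounds by at most $3c(2+5c)N^\rho$. We may therefore make such a change.

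\paragraph{Case (i).}
Choose $\alpha<a$ with $\rho(2\alpha+1)>1$. By \eqref{eq:eigen}, all contractions $A$ and all finitely supported probability measures $\nu$ on $Z_\epsilon$ satisfy
\[
  \tr\Gamma(A,\nu)^\rho\le\kappa:=\sum_{i=1}^\infty\min\bigl(\epsilon^2,\,C'i^{-2\alpha-1}\bigr)^\rho ,
\]
where $C'$ does not depend on $\epsilon$. By dominated convergence, $\kappa\to0$ as $\epsilon\to0$. Fix $\epsilon$ so that $3\kappa\le\min(1,r^2)/2$.

Suppose first that the signals are known to lie in a finite set $Z\subseteq Z_\epsilon$. Take the basis of Lemma~\ref{lem:basis} and put
\[
  \Phi(z):=\bigoplus_{k=0}^K\hat z^{\otimes k},
  \qquad
  \theta:=\bigoplus_{k=0}^K\bigl(T_k(e_{i_1},\ldots,e_{i_k})\bigr)_{i_1,\ldots,i_k}.
\]
The truncated series equals $\langle\theta,\Phi(z)\rangle$. By the first part of Lemma~\ref{lem:tensor},
\[
  \|\theta\|^2\le c^2\sum_k(3\kappa/r^2)^k\le2c^2 .
\]
Let $q:=\rho/(1-\rho)$. Apply \eqref{eq:pinch} and the second part of Lemma~\ref{lem:tensor}, with $\nu$ the empirical distribution of the signals. At any time up to $N$, the matrix in \eqref{eq:AAR} then satisfies
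\[
  \tr G^q\le N^q\sum_k(3\kappa)^k\le2N^q .
\]
Since $\ln(1+s)\le s^q/q$ for $s\ge0$, the bound \eqref{eq:AAR} with $\lambda:=N^\rho$ is at most
\begin{equation}\label{eq:finite}
  2c^2N^\rho+\frac2qN^{(1-\rho)q}=\Bigl(2c^2+\frac2q\Bigr)N^\rho .
\end{equation}

This bound does not involve $Z$, which allows us to remove the finiteness assumption. The strategies with predictions in $[-1,1]$ form a product of intervals, which is compact. For a given data sequence of length at most $N$ and a given truncated series, having regret at most \eqref{eq:finite} is a closed condition on the strategy. Finitely many such conditions involve only finitely many signals, so they can be met simultaneously. Hence one strategy meets them all.

\paragraph{Case (ii).}
Put $\beta:=1-\rho<1/2$ and choose $\beta'\in(\beta,b)$. For $j\ge0$ take a subspace $E_j$ of dimension at most $2^j$ that approximates $\X-\X$ to within $O(2^{-j\beta'})$, and put $E_{-1}:=\{0\}$. For $z\in Z_\epsilon$, let $p_j(z)$ be a nearest point of $E_j$ to $z$ and put $z_j:=p_j(z)-p_{j-1}(z)$. Then $z=\sum_{j\ge0}z_j$. The vector $z_j$ lies in $W_j:=E_j+E_{j-1}$, whose dimension is at most $2^{j+1}$, and
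\[
  \|z_j\|\le\min\bigl(2\epsilon,\,C'2^{-j\beta'}\bigr)=:\eta_j2^{-j\beta}
\]
with $C'$ independent of $\epsilon$. By dominated convergence we can fix $\epsilon$ so that $\sum_j\eta_j\le r/4$.

Give $W_j$ the Euclidean structure of the minimal-volume ellipsoid containing its unit ball, and choose an orthonormal basis $(e^j_i)_i$. Coordinate vectors then satisfy $\|\hat v\|\le\|v\|$. By John's theorem, the identity matrix equals $\sum_ls_l\hat v_l\hat v_l^\top$, where $\|v_l\|=1$, $s_l\ge0$ and $\sum_ls_l=\dim W_j$. So every contraction $A$ satisfies
\[
  \sum_i\|Ae^j_i\|^2=\sum_ls_l\|Av_l\|^2\le2^{j+1}.
\]

For $\mathbf j=(j_1,\ldots,j_k)$ with $0\le k\le K$, put $|\mathbf j|:=\sum_lj_l$ and $\pi_{\mathbf j}:=\prod_l(2\eta_{j_l}/r)$. Then $\sum_{\mathbf j}\pi_{\mathbf j}\le2$. The truncated series is the sum of the terms $T_k(z_{j_1},\ldots,z_{j_k})$, each bounded in absolute value by $c\pi_{\mathbf j}2^{-\beta|\mathbf j|}$. Discard those with $2^{|\mathbf j|}>N$. This changes the rule by at most $2cN^{-\beta}=2cN^{\rho-1}$.

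Each remaining term is the scalar product of a vector of coefficients of $T_k$ and the vector $\hat z_{j_1}\otimes\cdots\otimes\hat z_{j_k}$. Using Lemma~\ref{lem:tensor} for the former, their norms are at most
\[
  cr^{-k}\prod_l2^{(j_l+1)/2}
  \qquad\text{and}\qquad
  \prod_l\eta_{j_l}2^{-j_l\beta}.
\]
The product of these bounds is at most $c\pi_{\mathbf j}N^{1/2-\beta}$. Rescale the two vectors by reciprocal factors so that the first bound becomes $c$ times the second; the factors depend on neither $F$ nor $c$. Taking direct sums, we represent the rule as $\langle\theta,\Phi(z)\rangle$ with
\[
  \|\theta\|^2\le2c^2N^{1/2-\beta},\qquad\|\Phi(z)\|^2\le2N^{1/2-\beta}.
\]
Since $\ln\det(I+G/\lambda)\le(\tr G)/\lambda$, the bound \eqref{eq:AAR} with $\lambda:=\sqrt N$ is at most $(2c^2+2)N^\rho$. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

Theorem~\ref{thm:lower} gives $\rho^*(\X)\ge\psi(a)$. Mixing the strategies of Theorem~\ref{thm:upper} for $r=1,1/2,1/3,\ldots$ gives $\rho^*(\X)\le\rho$ for every $\rho$ allowed there.

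If $a>1/2$, case (i) yields $\rho^*(\X)=\psi(a)$, which is below $1/2$ and at most $\psi(b)$. If $a\le1/2$, then $\rho^*(\X)\ge\psi(a)\ge1/2$ and $b\le1/2$. The bound $\rho^*(\X)\le1-b=\psi(b)$ then follows from case (ii) when $b>0$ and is trivial when $b=0$. \qed

\section{The role of metric entropy}\label{sec:entropy}

Metric entropy determines $a$ to within $1/2$. The proof uses volume arguments of a kind standard for $s$-numbers \cite{pietsch,cs}.

\begin{lemma}\label{lem:half}
If $\X$ satisfies \eqref{eq:entropy}, then $1/\gamma-1/2\le a\le1/\gamma+1/2$.
\end{lemma}

\begin{proof}
Let $A$ be a contraction with $\delta:=d_{n-1}(A\X)>0$. Choose $z_1,\ldots,z_n\in A\X$, each at distance at least $\delta$ from the span of its predecessors. The simplex with vertices $0,z_1,\ldots,z_n$ lies in $A\X$ and has volume at least $\delta^n/n!$. By \eqref{eq:entropy} it is covered by $2^n$ Euclidean balls of radius $O(n^{-1/\gamma})$, uniformly in $A$. The unit ball of $\R^n$ has volume at most $(C/\sqrt n)^n$, so $\delta=O(n^{1/2-1/\gamma})$. This proves the first inequality.

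For the second we may assume $a>1/2$. Take $\alpha\in(1/2,a)$ and now put $\delta:=d_{n-1}(\X)$. Choose $v_1,\ldots,v_n\in\X$, each at distance at least $\delta$ from the span of its predecessors. The Hahn--Banach theorem gives functionals $\phi_i$ of norm at most $1$ with $\phi_i(v_i)\ge\delta$ and $\phi_i(v_j)=0$ for $j<i$. The operator $A:=n^{-1/2}(\phi_1,\ldots,\phi_n)$ is a contraction into $\R^n$, and the matrix with columns $Av_j$ is triangular. Let $\nu$ be uniform on $v_1,\ldots,v_n$. By \eqref{eq:eigen},
\[
  (\delta/n)^{2n}\le\det\Gamma(A,\nu)\le C^n(n!)^{-2\alpha-1}.
\]
Hence $d_n(\X)=O(n^{-(\alpha-1/2)})$. By Carl's inequality (\cite{cs}, \S3.1), $d_n(\X)=O(n^{-s})$ with $s>0$ implies $\HH_\epsilon(\X)=O(\epsilon^{-1/s})$. Thus $\gamma\le1/(\alpha-1/2)$, and it remains to let $\alpha\to a$.
\end{proof}

\subsection*{Examples}

\paragraph{Smooth images.}
Let $V:=C([0,1]^m)$, and let $\X$ be the closure in $V$ of a ball about $0$ in the Besov space $B^s_{p,q}$, where $1\le p,q\le\infty$ and $s>m/p$. Then \eqref{eq:entropy} holds with $\gamma=m/s$ \cite{et}. Put
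\[
  \alpha:=\frac sm-\max\Bigl(0,\frac1p-\frac12\Bigr).
\]
The Kolmogorov widths of $\X$ are known to have decay exponent $\alpha$ both in the uniform norm and in $L^2$ (see \cite{vybiral}; the hardest case goes back to Kashin). The first fact says that $b=\alpha$. Since the inclusion of $V$ in $L^2$ has norm $1$, the second gives $a\le\alpha$. Hence $a=b=\alpha$, and Theorem~\ref{thm:main} gives the following.

\begin{corollary}\label{cor:besov}
For these signal spaces, $\rho^*(\X)=\psi(\alpha)$.
\end{corollary}

The H\"older images of smoothness $s$ in \cite{vovk2006}, \S7, lie between balls of $B^s_{\infty,1}$ and $B^s_{\infty,\infty}$, so for them $a=b=s/m$. The rate $N/\log^{s/m}N$ for Lipschitzian rules is thus replaced, for analytic rules, by the exponent
\[
  \rho^*(\X)=
  \begin{cases}
    m/(m+2s) & \text{if } s\ge m/2,\\
    1-s/m & \text{if } s\le m/2 .
  \end{cases}
\]
This is also the exponent that \cite{rs} gives when the images themselves are used as prediction rules on $[0,1]^m$.

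\paragraph{One ellipsoid in two spaces.}
Let $D$ be the diagonal operator on $\ell_2$ with entries $i^{-1/\gamma}$, and let $\mathbf E:=DU_{\ell_2}$. This ellipsoid satisfies \eqref{eq:entropy} (\cite{cs}, \S1.3). In $V=\ell_2$ we have $w_n(\mathbf E)=d_n(\mathbf E)=(n+1)^{-1/\gamma}$, so $\rho^*(\mathbf E)=\psi(1/\gamma)$.

Now let $J$ be a linear isometric embedding of $\ell_2$ in $V=C[0,1]$, which exists by the Banach--Mazur theorem. The set $J\mathbf E$ has the same metric entropy as $\mathbf E$. It also has the same Kolmogorov widths. They cannot be larger, and they cannot be smaller by the theorem on the width of a ball \cite{pinkus}, since $J\mathbf E$ contains an $(n+1)$-dimensional ball of radius $(n+1)^{-1/\gamma}$.

The Chang widths, however, decrease. The little Grothendieck theorem \cite{djt} says that a contraction $A$ on $C[0,1]$ satisfies
\[
  \sum_i\|Av_i\|^2\le4\sup_{\|\phi\|\le1}\sum_i\phi(v_i)^2
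\]
for every finite family $(v_i)$, where $\phi$ ranges over linear functionals. So $AJ$ has Hilbert--Schmidt norm at most $2$. In terms of singular values $s_i$,
\[
  d_{2n}(AJ\mathbf E)=s_{2n+1}(AJD)\le s_{n+1}(AJ)\,s_{n+1}(D)\le2(n+1)^{-1/2-1/\gamma}.
\]
Together with Lemma~\ref{lem:half} this gives $a=1/\gamma+1/2$, and therefore
\begin{equation}\label{eq:ellipsoid}
  \rho^*(J\mathbf E)=\frac{\gamma}{2\gamma+2}<\psi(1/\gamma)=\rho^*(\mathbf E).
\end{equation}

\begin{remark}
The metric entropy of the benchmark class does not reveal this exponent either. The linear functionals of norm at most $1$ already form an isometric copy of $\mathbf E$ in $C(J\mathbf E)$. Inserting their entropy in the bound of \cite{rs} gives only $\psi(1/\gamma)$.
\end{remark}

\paragraph{A space on which polynomials give a logarithmic rate.}
Let $\gamma>1$, let $k\ge\gamma/(\gamma-1)$ be an integer, and let $e_i$ be the unit vectors of $V:=\ell_k$. Put $\sigma_i:=\log^{-1/\gamma}(i+1)$ and
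\[
  \X:=\Bigl\{\sum_{i\ge1}\tau_i\sigma_ie_i\Bigm|\sum_{i\ge1}|\tau_i|\le1\Bigr\}.
\]
This is a closed convex subset of $U_V$. We check \eqref{eq:entropy}, which also proves compactness.

The points $\sigma_ie_i$ with $i<2^n$ are at distance at least $n^{-1/\gamma}$ from each other, which gives the lower estimate. For the upper estimate put $h_i:=\log(i+1)/n$, and round each $\tau_i$ towards $0$ to an integer multiple $m_ih_i$. The rounded point is in $\X$, and $\sum_i|m_i|\log(i+1)\le n$. The number of such integer sequences is at most
\[
  4^n\prod_{i\ge1}\sum_{m\in\mathbb Z}(i+1)^{-2|m|}
  =4^n\prod_{i\ge1}\frac{1+(i+1)^{-2}}{1-(i+1)^{-2}}=O(4^n).
\]
Since $k-1\ge k/\gamma$ and $\sigma_i=(nh_i)^{-1/\gamma}$,
\[
  \sum_i\sigma_i^k|\tau_i-m_ih_i|^k
  \le\sum_i\sigma_i^k|\tau_i|\min(1,h_i)^{k-1}
  \le\sum_i|\tau_i|\,\sigma_i^kh_i^{k/\gamma}
  \le n^{-k/\gamma}.
\]
The rounded points thus form an $n^{-1/\gamma}$-net, and \eqref{eq:entropy} follows. (Entropy estimates of this type are known; see \cite{kuehn}.)

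Let Reality play $x_t:=\sigma_te_t$ and choose $y_t\in\{-1,1\}$ with $y_t\mu_t\le0$. By H\"older's inequality, the form
\[
  T(v^1,\ldots,v^k):=\sum_{i\ge1}y_i\,v^1_i\cdots v^k_i
\]
has norm at most $1$, and $T[x_t]=y_t\sigma_t^k$. The regret on round $t$ is at least $1-(1-\sigma_t^k)^2\ge\sigma_t^k$. Hence, for all $N$,
\begin{equation}\label{eq:slow}
  R_N(T)\ge N/\log^{k/\gamma}(N+1).
\end{equation}

Here $\rho^*(\X)=1$, although $a\ge1/\gamma-1/2$ by Lemma~\ref{lem:half}. Letting $\gamma$ decrease to $1$ shows that the threshold $1/2$ in Theorem~\ref{thm:main} cannot be lowered.

\subsection*{Proof of Theorem \ref{thm:range}}

Theorem~\ref{thm:main} and Lemma~\ref{lem:half} give $\rho^*(\X)\ge\psi(1/\gamma+1/2)=\gamma/(2\gamma+2)$, and this value is attained in \eqref{eq:ellipsoid}. This proves the first item. The third item is \eqref{eq:slow}.

Let $\gamma<1$. Then $a\ge1/\gamma-1/2>1/2$, so $\rho^*(\X)=1/(2a+1)\le\gamma/2$. It remains to realize each $\alpha\in[1/\gamma-1/2,1/\gamma+1/2]$ as a value of $a$.

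Take $\X_1:=J\mathbf E$, and let $\X_2$ be the Besov ball with $m=p=q=1$ and $s:=\alpha+1/2\ge1/\gamma>1$. Their Chang widths have decay exponents $1/\gamma+1/2$ and $\alpha$. Let $\X:=\X_1\times\X_2$, in the direct sum with the maximum norm. It satisfies \eqref{eq:entropy} because $\HH_\epsilon(\X_2)=O(\epsilon^{-\gamma})$. The coordinate projections and inclusions have norm $1$, so
\[
  w_n(\X_2)\le w_n(\X),\qquad w_{2n}(\X)\le w_n(\X_1)+w_n(\X_2).
\]
Hence $a=\alpha$ for $\X$. \qed

\section{Conclusion}\label{sec:conclusion}

For analytic rules on convex compact signal spaces of metric entropy $(1/\epsilon)^\gamma$ we have found the following regret exponents:
\begin{itemize}
\item $\gamma/(2\gamma+2)$ for the easiest signal spaces;
\item $\psi(1/\gamma)$ for H\"older images;
\item $\gamma/2$ for the hardest signal spaces when $\gamma<1$;
\item $1$ for the hardest signal spaces when $\gamma>1$.
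\end{itemize}
None of them can be reduced by passing to a smaller benchmark class that still contains the continuous polynomials. So for $\gamma>1$ the signal space alone can be responsible for a rate like that in \cite{vovk2006}, \S7, whereas for $\gamma<1$ analyticity always removes it.

Several questions remain open.
\begin{itemize}
\item Determine $\rho^*(\X)$ when $b<a\le1/2$. Theorem~\ref{thm:main} only places it in $[1-a,1-b]$.
\item Find the largest exponent compatible with \eqref{eq:entropy} at $\gamma=1$.
\item Treat non-convex signal spaces, such as images with sharp edges. The proof of Theorem~\ref{thm:upper} does not use convexity, but that of Lemma~\ref{lem:triangular} does.
\item Replace the minimax and compactness arguments of \S\ref{sec:upper} by an efficient procedure that learns suitable coordinates from the signals.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{adm} B.~Adcock, N.~Dexter and S.~Moraga. Optimal approximation of infinite-dimensional holomorphic functions. arXiv:2305.18642, 2023.

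\bibitem{aw} K.~S. Azoury and M.~K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning} 43, 2001.

\bibitem{bk} P.~Bizeul and B.~Klartag. Entropy and learning of Lipschitz functions under log-concave measures. Preprint, 2025.

\bibitem{bpv} F.~Bombal, D.~P\'erez-Garc\'{\i}a and I.~Villanueva. Multilinear extensions of Grothendieck's theorem. \emph{Quarterly Journal of Mathematics} 55, 2004.

\bibitem{bfn} S.~Brugiapaglia, N.~R. Franco and N.~H. Nelsen. A short tour of operator learning theory: convergence rates, statistical limits, and open questions. arXiv:2603.00819, 2026.

\bibitem{cs} B.~Carl and I.~Stephani. \emph{Entropy, Compactness and the Approximation of Operators}. Cambridge University Press, 1990.

\bibitem{cd} A.~Cohen and R.~DeVore. Kolmogorov widths under holomorphic mappings. arXiv:1502.06795, 2015.

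\bibitem{djt} J.~Diestel, H.~Jarchow and A.~Tonge. \emph{Absolutely Summing Operators}. Cambridge University Press, 1995.

\bibitem{et} D.~E. Edmunds and H.~Triebel. \emph{Function Spaces, Entropy Numbers, Differential Operators}. Cambridge University Press, 1996.

\bibitem{gg} P.~Gaillard and S.~Gerchinovitz. A chaining algorithm for online nonparametric regression. \emph{Proceedings of COLT}, 2015.

\bibitem{hwz} L.~D. Hoang, S.~Wang and J.~Zech. Minimax operator learning for holomorphic maps between Hilbert spaces. arXiv:2610.07295, 2026.

\bibitem{kahane} J.-P. Kahane. \emph{Some Random Series of Functions}, second edition. Cambridge University Press, 1985.

\bibitem{king} C.~King. Maximal $p$-norms of entanglement breaking channels. \emph{Quantum Information and Computation} 3, 2003.

\bibitem{koenig} H.~K\"onig. On the tensor stability of $s$-number ideals. \emph{Mathematische Annalen} 269, 1984.

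\bibitem{klm} N.~B. Kovachki, S.~Lanthaler and H.~Mhaskar. Data complexity estimates for operator learning. arXiv:2405.15992, 2024.

\bibitem{kuehn} T.~K\"uhn. Entropy numbers of diagonal operators of logarithmic type. \emph{Georgian Mathematical Journal} 8, 2001.

\bibitem{lz} Y.~Li and G.~Zhang. Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581, 2026.

\bibitem{meister} A.~Meister. Optimal classification and nonparametric regression for functional data. \emph{Bernoulli} 22, 2016.

\bibitem{pietsch} A.~Pietsch. \emph{Eigenvalues and $s$-Numbers}. Cambridge University Press, 1987.

\bibitem{pinkus} A.~Pinkus. \emph{$n$-Widths in Approximation Theory}. Springer, 1985.

\bibitem{rs} A.~Rakhlin and K.~Sridharan. Online nonparametric regression. \emph{Proceedings of COLT}, 2014. arXiv:1402.2594.

\bibitem{rwz} N.~Reinhardt, S.~Wang and J.~Zech. Statistical learning theory for neural operators. arXiv:2412.17582, 2024.

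\bibitem{sion} M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics} 8, 1958.

\bibitem{vovk2001} V.~Vovk. Competitive on-line statistics. \emph{International Statistical Review} 69, 2001.

\bibitem{vovk2006} V.~Vovk. Metric entropy in competitive on-line prediction. arXiv:cs/0609045, 2006.

\bibitem{vybiral} J.~Vyb\'{\i}ral. Widths of embeddings in function spaces. \emph{Journal of Complexity} 24, 2008.

\end{thebibliography}

\end{document}
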